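\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,hyperref}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{pf}{\par\noindent{\bf Proof. }}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Sharp Error Lower Bounds for Constant Step-size SGD,\\
in Mean Square and in Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding, Chen, Li and Zhu showed that stochastic gradient descent (SGD) with a small constant step-size has a mean-square error floor on every noisy finite sum with Lipschitz gradients, convex or not. We find the best possible floor under their assumptions. It has a closed form for every step-size, is strictly larger than theirs, and also bounds the time average along almost every run. We then bound the distribution of the error. In the sense of Laplace transforms, the squared error dominates a scaled chi-square variable whose degrees of freedom equal the effective rank of the noise, up to a dimension-free remainder of optimal order in the step-size. This gives lower bounds with high probability, still without convexity or second derivatives.
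\end{abstract}

\section{Introduction}

With a constant step-size $\eta$, SGD keeps moving even at a minimizer. Upper bounds on its error therefore contain a term that does not decay with the number of iterations \cite{MB,Gower,Cortild}. This paper asks how much of that term is present on \emph{every} problem.

Worst-case lower bounds such as \cite{NNV,GS} do not answer this question, since they exhibit particular hard problems. Lower bounds for quadratic objectives are given in \cite{JW}, and \cite{DGJ} proves non-convergence of adaptive methods with non-vanishing step-sizes. For strongly convex objectives with higher derivatives, \cite{DDB} expands the stationary moments in $\eta$. Quantitative Gaussian approximations are proved in \cite{Wang,ZX}. These are two-sided, but they need a contractive mean iteration and differentiability of the gradient at the minimizer.

The closest work is that of Ding, Chen, Li and Zhu \cite{DCLZ}. To our knowledge, their Theorem 3.3 is still the best lower bound that assumes only Lipschitz gradients. It leaves two questions open. The first is the true value of the floor, since their bound restricts the step-size and has no matching example. The second is whether a typical run sees the floor at all. On a non-convex problem, a large mean square could come entirely from a few runs that end in a distant local minimum.

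We answer both questions.
\begin{enumerate}
\item We prove a larger floor for every step-size, in expectation and along almost every run. On a range containing that of the $\liminf$ bound of \cite{DCLZ}, we also bound each iteration (Theorem~\ref{thm:floor}). The floor is optimal for all values of the parameters (Theorem~\ref{thm:sharp}).
\item We compare the squared error at each iteration with a chi-square variable, uniformly in the initial point (Theorem~\ref{thm:laplace}). This gives lower bounds with high probability and sharp leading constants for moments of order $p<2$ (Theorem~\ref{thm:prob}).
\end{enumerate}

The second result is related to the small-ball estimates of Lee, Peres and Smart \cite{LPS} for martingales with bounded increments and deterministic conditional variances; see also \cite{AZ}. As in \cite{LPS}, we move a Gaussian test function backward in time. We control the third-order term by an induction of the kind used for Berry--Esseen bounds \cite{Bolthausen}. Our setting adds a nonlinear restoring drift and unbounded, state-dependent noise, and we obtain the exact leading term.

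\section{Preliminaries}

Let $f=\frac1J\sum_{j=1}^Jf_j$, where each $f_j:\R^d\to\R$ is differentiable. From a fixed point $\theta_0$, SGD computes
\[
\theta_{k+1}=\theta_k-\eta\nabla f_{\gamma_k}(\theta_k),
\]
with $\gamma_k$ independent and uniform on $\{1,\dots,J\}$. Fix any $\theta^\dagger$ with $\nabla f(\theta^\dagger)=0$, for instance a global minimizer. With $|\cdot|$ the Euclidean norm, put
\[
x_k=\theta_k-\theta^\dagger,\qquad \cR_k=\E|x_k|^2,\qquad
D_0^2=\frac1J\sum_{j=1}^J|\nabla f_j(\theta^\dagger)|^2 .
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The gradient $\nabla f$ is $L$-Lipschitz, each $\nabla f_j$ is $\lambda_j$-Lipschitz, and $\frac1J\sum_j\lambda_j^2\le\Lambda^2$. Moreover $0<L\le\Lambda$ and $D_0>0$.
\end{assumption}

This is the setting of \cite{DCLZ}, where $L$ is called $\lambda_{\max,0}$. Requiring $L\le\Lambda$ loses nothing, because $\nabla f$ is always $\Lambda$-Lipschitz. If $D_0=0$, SGD started at $\theta^\dagger$ stays there and there is no floor.

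We abbreviate
\[
A=\eta L,\qquad b=\eta\Lambda,\qquad \delta=\eta D_0 .
\]
In this notation, \cite[Theorem 3.3]{DCLZ} says that for $A<1/2$,
\begin{equation}\label{eq:old}
\limsup_{k\to\infty}\cR_k\ge z_0^2,\qquad z_0=\frac{\delta}{b+\sqrt{b^2+2A}},
\end{equation}
and that $\limsup$ may be replaced by $\liminf$ if
\begin{equation}\label{eq:oldrange}
2A+b\left(b+\sqrt{b^2+2A}\right)\le1 .
\end{equation}

Our distributional results involve two further quantities, the normalized third moment and the effective rank of the noise at $\theta^\dagger$:
\[
\kappa=\frac{1}{JD_0^3}\sum_{j=1}^J|\nabla f_j(\theta^\dagger)|^3\ge1,\qquad
\nu_0=\frac{D_0^2}{\big\|\frac1J\sum_j\nabla f_j(\theta^\dagger)\nabla f_j(\theta^\dagger)^\top\big\|_{\rm op}}\in[1,d].
\]
Both are finite for every finite sum, so they impose no extra assumption.

\begin{example}
\textbf{Least squares.} Let $f_j(\theta)=\frac12(\langle u_j,\theta\rangle-y_j)^2$, with unit vectors $u_j$ satisfying $\frac1J\sum_ju_ju_j^\top=I/d$. Then $L=1/d$ and $\Lambda=1$. If the residuals at $\theta^\dagger$ all have the same nonzero magnitude, then $\kappa=1$ and $\nu_0=d$.
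\end{example}

\section{Main Results}

Subsection~\ref{sec:rec} gives two one-step inequalities. The first leads to the mean-square floor in Subsection~\ref{sec:ms}, and the second to the distributional bounds in Subsection~\ref{sec:dist}. The theorems of those two subsections are proved in the appendices.

\subsection{Key Recursive Inequalities}\label{sec:rec}

Define
\[
a=\min\Big\{A,\frac{b}{1+b}\Big\},\quad s=\sqrt{b^2-a^2},\quad w=\sqrt{a(2-a)},\quad
\rho=\frac{\delta}{s+w},\quad q=1-w(s+w).
\]
Then $0<a<1$, $s>0$, $w>0$, $q<1$ and $(1-a)^2+w^2=1$. For real $\tau$, let
\[
U_\tau(x)=\exp\Big(-\frac{\tau|x|^2}{2\delta^2}\Big).
\]

\begin{theorem}\label{thm:rec}
For every $\eta>0$ and $x\in\R^d$ the following hold.
\begin{itemize}
\item \textbf{Squared distance:}
\begin{equation}\label{eq:rec1}
\E\big[|x_{k+1}|^2\,\big|\,x_k=x\big]\ge q|x|^2+(1-q)\rho^2 .
\end{equation}
\item \textbf{Gaussian test functions:} There is an absolute constant $C_1\ge1$ such that, for $\tau>0$, $\nu\in[1,\nu_0]$ and $\tau'=\tau(1-2A-\tau/\nu)$,
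\begin{equation}\label{eq:rec2}
\E\big[U_\tau(x_{k+1})\,\big|\,x_k=x\big]\le e^{-\tau/2}U_{\tau'}(x)
+C_1\left(b^2+b\sqrt\tau+\frac{\kappa\tau^{3/2}}{(1+\tau|x|^2/\delta^2)^{3/2}}\right).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
Two features of these inequalities are used later.
\begin{itemize}
\item Inequality \eqref{eq:rec1} is linear in $|x|^2$, whereas the recursion in \cite{DCLZ} contains $\sqrt{\cR_k}$. It uses the fact that the pull toward $\theta^\dagger$ and any reduction of the noise are limited jointly by $\Lambda$.
\item The last term in \eqref{eq:rec2} is small away from $\theta^\dagger$. It can therefore be controlled by the bound we are proving, applied at earlier times.
\end{itemize}
\end{remark}

\begin{pf}
Write $x_{k+1}=x-\zeta-G$, where $\zeta=\eta\nabla f_{\gamma_k}(\theta^\dagger)$ and $G=\eta\nabla f_{\gamma_k}(\theta^\dagger+x)-\zeta$. By Assumption~\ref{ass},
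\begin{equation}\label{eq:mom}
\E\zeta=0,\qquad \E|\zeta|^2=\delta^2,\qquad |\E G|\le A|x|,\qquad \E|G|^2\le b^2|x|^2 .
\end{equation}

Put $r=|x|$, $g=|\E G|$ and $n=(\E|G-\E G|^2)^{1/2}$, so that $g\le Ar$ and $g^2+n^2\le b^2r^2$. The triangle inequality in $\R^d$ and in $L^2$ gives
\begin{equation}\label{eq:split}
\E|x_{k+1}|^2=|x-\E G|^2+\E|\zeta+G-\E G|^2\ge(r-g)^2+(\delta-n)^2 .
\end{equation}
For $c>0$ we have $(u-v)^2\ge(1-c)u^2-\frac{1-c}{c}v^2$, the difference being $(cu-v)^2/c$. Apply this to the first square with $c=a$ and to the second with $c=s/(s+w)$. Since $w\delta^2/(s+w)=(1-q)\rho^2$ and $n^2\le b^2r^2-g^2$,
\[
\E|x_{k+1}|^2\ge(1-a)r^2-\Big(\frac{1-a}{a}-\frac ws\Big)g^2-\frac ws\,b^2r^2+(1-q)\rho^2 .
\]
The bracket has the sign of $(1-a)^2s^2-a^2w^2=(1-a)^2b^2-a^2$. It vanishes if $a=b/(1+b)$. Otherwise it is positive, $a=A$, and $g\le ar$. In both cases we may replace $g$ by $ar$. The coefficient of $r^2$ then becomes $(1-a)^2-ws=q$, which proves \eqref{eq:rec1}.

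For \eqref{eq:rec2}, multiply $x,\zeta,G$ by $\sqrt\tau/\delta$ and call the results $y,\zeta,G$. Let $U(y)=e^{-|y|^2/2}$ and $m(y)=(1+|y|^2)^{1/2}$. The first three derivatives of $U$ at $y$ in a direction $h$ are
\[
-\langle y,h\rangle U(y),\qquad \big(\langle y,h\rangle^2-|h|^2\big)U(y),\qquad
\big(3\langle y,h\rangle|h|^2-\langle y,h\rangle^3\big)U(y).
\]
Hence the $i$-th is $O(|h|^i/m(y)^i)$. Here and in the rest of this proof, all implied constants are absolute. Put $u=|\zeta|/m(y)$ and $v=|G|/m(y)$. We claim the pointwise bound
\begin{equation}\label{eq:taylor}
U(y-\zeta-G)\le U(y)\Big[1+\langle y,\zeta+G\rangle+\tfrac12\langle y,\zeta\rangle^2-\tfrac12|\zeta|^2\Big]+C_1(u^3+uv+v^2).
\end{equation}
Suppose first that $u,v\le1/4$. As $m$ is $1$-Lipschitz, $m\ge m(y)/2$ on the segment from $y$ to $y-\zeta-G$. The remainder of the second-order Taylor expansion is therefore $O((u+v)^3)=O(u^3+v^2)$. Removing $G$ from the quadratic term costs $O(uv+v^2)$, and \eqref{eq:taylor} follows. Suppose next that $\max\{u,v\}>1/4$, so that $u^3+v^2\ge1/64$. The left side of \eqref{eq:taylor} is at most $1$, and the first term on the right is $O(1+u+v+u^2)$. Both are $O(u^3+v^2)$, so \eqref{eq:taylor} holds again.

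After the rescaling, \eqref{eq:mom} and the definitions of $\kappa$ and $\nu_0$ give
\begin{gather*}
\E\langle y,\zeta+G\rangle\le A|y|^2,\qquad \E|\zeta|^2=\tau,\qquad \E\langle y,\zeta\rangle^2\le\tau|y|^2/\nu,\\
\E u^3=\kappa\tau^{3/2}/m(y)^3,\qquad \E v^2\le b^2,\qquad \E uv\le b\sqrt\tau .
\end{gather*}
By $1+t\le e^t$, the first term on the right of \eqref{eq:taylor} has expectation at most
\[
U(y)\exp\Big(A|y|^2+\frac{\tau|y|^2}{2\nu}-\frac\tau2\Big)=e^{-\tau/2}U_{\tau'}(x).
\]
This proves \eqref{eq:rec2}.
\end{pf}

\subsection{Mean-Square Error}\label{sec:ms}

The floor is the fixed point $\rho^2$ of \eqref{eq:rec1}. When $a=b/(1+b)$ we have $s=bw$ and $(s+w)^2=b(2+b)$. In the original parameters, therefore,
\begin{equation}\label{eq:rho}
\rho^2=
\begin{cases}
\dfrac{\eta D_0^2}{\big(\sqrt{L(2-\eta L)}+\sqrt{\eta(\Lambda^2-L^2)}\,\big)^2}, & \eta\le\dfrac1L-\dfrac1\Lambda,\\[4ex]
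\dfrac{\eta D_0^2}{\Lambda(2+\eta\Lambda)}, & \eta\ge\dfrac1L-\dfrac1\Lambda .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:floor}
The following hold for every initial point.
\begin{itemize}
\item \textbf{Asymptotic bound for every step-size:} For all $\eta>0$,
\[
\limsup_{k\to\infty}\cR_k\ge\rho^2,\qquad\text{and}\qquad
\liminf_{K\to\infty}\frac1K\sum_{k<K}|\theta_k-\theta^\dagger|^2\ge\rho^2\quad\text{almost surely.}
\]
\item \textbf{Non-asymptotic bound:} If $q\ge0$, then for all $k\ge1$,
\[
\cR_k\ge q^k\cR_0+(1-q^k)\rho^2 .
\]
In particular $\liminf_{k\to\infty}\cR_k\ge\rho^2$.
\end{itemize}
\end{theorem}

The next theorem shows that $\rho$ cannot be increased for any choice of the parameters.

\begin{theorem}\label{thm:sharp}
Let $\eta>0$, $0<L\le\Lambda$, $D_0>0$ and $\varepsilon>0$. For all sufficiently large $d$ there is a finite sum on $\R^d$ that satisfies Assumption~\ref{ass} with these constants and for which, from every initial point,
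\[
\limsup_{k\to\infty}\E\big(|\theta_k-\theta^\dagger|-\rho\big)^2\le\varepsilon .
\]
For this sum $f$ is strongly convex, $J=2d$, $\kappa=1$ and $\nu_0=d$.

Consequently the infimum of $\limsup_k\cR_k$ over all problems with constants $L,\Lambda,D_0$ equals $\rho^2$. If $q\ge0$, so does the infimum of $\liminf_k\cR_k$.
\end{theorem}

\begin{remark}\label{rem:compare}
We compare these results with \eqref{eq:old}.
\begin{itemize}
\item Since $s<b$ and $w\le\sqrt{2A}$, we always have $\rho>z_0$. Also $w(s+w)\le b\sqrt{2A}+2A$, so \eqref{eq:oldrange} implies $q\ge0$. Both parts of \cite[Theorem 3.3]{DCLZ} are thus strictly improved wherever they apply.
\item The ratio $\rho^2/z_0^2$ tends to $4$ as $\eta\Lambda^2/L\to\infty$. As $\eta\to0$, the two bounds have the same leading term and differ in the next:
\[
\rho^2=\frac{\eta D_0^2}{2L}\Big(1-\sqrt{\tfrac{2\eta(\Lambda^2-L^2)}{L}}+O(\eta)\Big),\qquad
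z_0^2=\frac{\eta D_0^2}{2L}\Big(1-\sqrt{\tfrac{2\eta\Lambda^2}{L}}+O(\eta)\Big).
\]
\item A bound on the $\liminf$ does need some restriction on $\eta$; see Subsection~\ref{sec:large}.
\end{itemize}
\end{remark}

\subsection{Distribution of the Error}\label{sec:dist}

In this subsection $\eta<1/(2L)$. For $k\ge1$ define
\[
\sigma^2=\frac{\eta D_0^2}{2L},\qquad \sigma_k^2=\sigma^2\big(1-(1-2\eta L)^k\big),\qquad
\varepsilon_k=\kappa\frac{\eta D_0}{\sigma_k}+\Lambda\sqrt{\frac\eta L}.
\]
The sequence $\varepsilon_k$ decreases to $\varepsilon_\infty=\kappa\sqrt{2\eta L}+\Lambda\sqrt{\eta/L}$, and $\varepsilon_k\le2\varepsilon_\infty$ once $k\ge1/(\eta L)$. Recall that a chi-square variable with $\nu$ degrees of freedom satisfies $\E\exp(-\tau\chi^2_\nu/(2\nu))=(1+\tau/\nu)^{-\nu/2}$.

\begin{theorem}\label{thm:laplace}
There is an absolute constant $C$ such that, for every initial point, $k\ge1$, $\nu\in[1,\nu_0]$ and $\tau>0$,
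\begin{equation}\label{eq:laplace}
\E\exp\Big(-\frac{\tau|\theta_k-\theta^\dagger|^2}{2\sigma_k^2}\Big)\le\Big(1+\frac\tau\nu\Big)^{-\nu/2}+C\varepsilon_k .
\end{equation}
\end{theorem}

The choice $\nu=1$ is allowed on every problem. Since \eqref{eq:laplace} concerns a bounded function of the error, rare distant runs cannot account for it. It has the following consequences.

\begin{theorem}\label{thm:prob}
Let $\nu\in[1,\nu_0]$, $0<t<1$ and $\Psi(t)=te^{(1-t^2)/2}<1$. The following hold for every initial point.
\begin{itemize}
\item \textbf{Probability at each iteration:} For all $k\ge1$,
\begin{equation}\label{eq:ball}
\Prob\big(|\theta_k-\theta^\dagger|\le t\sigma_k\big)\le\Psi(t)^\nu+Ce^{\nu/2}\varepsilon_k .
\end{equation}
\item \textbf{Time spent near $\theta^\dagger$:} Almost surely,
\[
\limsup_{K\to\infty}\frac1K\#\big\{k<K:|\theta_k-\theta^\dagger|\le t\sigma\big\}\le\Psi(t)^\nu+Ce^{\nu/2}\varepsilon_\infty .
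\]
\item \textbf{Lower moments:} For a fixed problem and $0<p<2$,
\[
\liminf_{\eta\to0}\ \liminf_{k\to\infty}\frac{\E|\theta_k-\theta^\dagger|^p}{\sigma^p}\ge\E\big(\chi^2_\nu/\nu\big)^{p/2}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
These bounds are sharp in several respects.
\begin{itemize}
\item With $\nu=1$, the error exceeds $t\sigma_k$ with probability at least $1-\sqrt e\,(t+C\varepsilon_k)$. With $\nu=\min\{\nu_0,\log(1/\varepsilon_k)\}$, the right side of \eqref{eq:ball} tends to $0$ for \emph{every} $t<1$ as $\nu_0\to\infty$ and $\varepsilon_k\to0$. This fails for every $t>1$, by Theorem~\ref{thm:sharp} and because $\rho/\sigma\to1$ as $\eta\to0$.
\item For integer $\nu$, the leading term in \eqref{eq:laplace} and the moment constants are attained as $\eta\to0$; see Subsection~\ref{sec:quad}.
\item The order $\sqrt\eta$ of the remainder is optimal. Fix $\Lambda>L$, and use the problems of Theorem~\ref{thm:sharp} with $\nu=d$ and $\tau=2$. For large $d$ and $k$, the left side of \eqref{eq:laplace} minus the leading term is arbitrarily close to $e^{-\rho^2/\sigma^2}-e^{-1}$. By Remark~\ref{rem:compare}, this is asymptotic to $e^{-1}\sqrt{2\eta(\Lambda^2-L^2)/L}$. We have not tried to optimize the constant $C$.
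\end{itemize}
\end{remark}

\section{Examples}

The examples below can be solved by hand. They show the role of $\nu$, of $\kappa$ and of the step-size.

\subsection{SGD for Quadratic Objective Functions}\label{sec:quad}

Take the $2d$ functions $\frac L2|\theta|^2\pm D_0\langle e_i,\theta\rangle$, where $e_1,\dots,e_d$ is the standard basis. Then $\theta^\dagger=0$, $\Lambda=L$, $\kappa=1$ and $\nu_0=d$. For $A<1$, $\theta_k$ converges in law to $\delta\sum_{n\ge0}(1-A)^nZ_n$, with $Z_n$ independent and uniform on $\{\pm e_i\}$. By Lindeberg's theorem, this sum divided by $\sigma$ tends in law to $N(0,I/d)$ as $\eta\to0$, and its second moment stays bounded. So \eqref{eq:laplace} and the moment bounds become equalities in the limit, with $\nu=d$.

Next let $d=1$, $\theta_0=0$, $A<1$ and $f_j(\theta)=\frac L2\theta^2+c_j\theta$, where $c_1=-c_2=D_0\sqrt{J/2}$ and the other $c_j$ vanish. Then $\cR_k$ does not depend on $J$, while
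\[
\E|\theta_k|\le\frac{1}{LJ}\sum_j|c_j|=\frac{D_0}{L}\sqrt{\frac2J}.
\]
For large $J$, most runs are far below the mean-square floor. Hence no lower bound in probability can depend on $\eta,L,\Lambda,D_0$ alone. In this example $\kappa=\sqrt{J/2}$.

\subsection{SGD with a Large Step-size}\label{sec:large}

Let $d=1$, $J=2$, $\eta=1$ and $f_{1,2}'(\theta)=\theta\pm(1-|\theta|)_+$. Then $L=D_0=1$ and $\Lambda=2$. From $\theta_0=0$, SGD moves to $\pm1$ and then returns to $0$. Thus $\liminf_k\cR_k=0$ can occur at $\eta L=1$.

It cannot occur when $\eta L<1$, whatever the value of $\Lambda$. Indeed, \eqref{eq:split} gives, for all $k\ge1$,
\[
\cR_k\ge\min_{r\ge0}\big\{(1-A)^2r^2+(\delta-br)_+^2\big\}=\frac{(1-A)^2\delta^2}{(1-A)^2+b^2}>0 .
\]

\section{Conclusion}

For finite sums with Lipschitz gradients, \eqref{eq:rho} is the exact infimum of $\limsup_k\cR_k$ at every step-size. For small step-sizes the floor also governs typical runs, and isotropic quadratics are extremal for the Laplace transform of the squared error. We have not determined the best floor in a fixed dimension, the best floor when every $f_j$ is convex, or the exact infimum of $\liminf_k\cR_k$ when $q<0$.

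\appendix

\section{Proof of Theorem \ref{thm:floor}}

\begin{pf}
Taking expectations in \eqref{eq:rec1} gives $\cR_{k+1}-\rho^2\ge q(\cR_k-\rho^2)$. For $q\ge0$ this can be iterated, which proves the non-asymptotic bound.

For the almost sure bound we use the classical argument with empirical measures \cite{Breiman}. Let $\mathcal P$ be the transition operator of the chain $(x_k)$. It maps bounded continuous functions to bounded continuous functions. Let $\pi_K$ be the empirical measure of $x_0,\dots,x_{K-1}$. For $\varphi\in C_c(\R^d)$, the variables $\varphi(x_{k+1})-\mathcal P\varphi(x_k)$ are bounded martingale differences. Their averages tend to zero, so $\pi_K(\mathcal P\varphi-\varphi)\to0$ almost surely. Fix a run on which this holds for all $\varphi$ in a countable, uniformly dense subset of $C_c(\R^d)$.

Let $\ell=\liminf_K\pi_K(|x|^2)$. We may assume $\ell<\infty$. A subsequence along which $\pi_K(|x|^2)\to\ell$ is tight. It therefore has a weak limit point $\pi$, a probability measure with $\pi(|x|^2)\le\ell$. We have $\pi(\mathcal P\varphi)=\pi(\varphi)$ on the dense subset, so $\pi$ is invariant. Integrating \eqref{eq:rec1} against $\pi$ gives
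\[
\pi(|x|^2)\ge q\,\pi(|x|^2)+(1-q)\rho^2 .
\]
Since $q<1$, it follows that $\ell\ge\pi(|x|^2)\ge\rho^2$.

Finally, Fatou's lemma gives $\limsup_k\cR_k\ge\liminf_K\frac1K\sum_{k<K}\cR_k\ge\rho^2$.
\end{pf}

\section{Proof of Theorem \ref{thm:sharp}}

Equality in the proof of \eqref{eq:rec1} calls for $|x|=\rho$, a mean step $-ax$, and noise reduced from $\delta$ to $\delta-s\rho$. We arrange this approximately, with noise nearly orthogonal to $x$. Orthogonal noise is a familiar way to make a norm or an objective value deterministic; see \cite{LPS,GS}. The difficulty is to do this with gradients while respecting both Lipschitz constants. We construct the functions $\eta f_j$, with $\theta^\dagger=0$.

\medskip
\begin{pf}
\textbf{Step 1: prescribing a gradient on a hyperplane.}
Let $d\ge3$ and write points of $\R^d$ as $(z,y)\in\R^{d-1}\times\R$. Put
\[
\beta(r)=w\rho+s(\rho-r)_+\qquad(r\ge0).
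\]
Then $\beta$ is $s$-Lipschitz and $\beta(0)=\delta$. We claim that there is a function $H$ with $b$-Lipschitz gradient, invariant under orthogonal maps of $z$, such that
\begin{equation}\label{eq:jet}
\nabla H(z,0)=\big(az,\beta(|z|)\big).
\end{equation}
This is an instance of the $C^{1,1}$ extension problem \cite{Wells,ALM}, and it has a short direct solution.

Let $v_\pm(z)=\frac12(z,0)\pm\frac1{2b}(az,\beta(|z|))$. The quantity
\[
4b^2\langle v_+(z),v_-(z')\rangle=s^2\langle z,z'\rangle-\beta(|z|)\beta(|z'|)
\]
is symmetric in $z$ and $z'$. Moreover
\[
\Delta(z,z'):=\langle v_+(z)-v_+(z'),v_-(z)-v_-(z')\rangle
=\frac{s^2|z-z'|^2-(\beta(|z|)-\beta(|z'|))^2}{4b^2}\ge0 .
\]
Define a lower semicontinuous convex function by
\[
\psi(x)=\sup_{z'}\Big\{\langle v_-(z'),x\rangle-\tfrac12\langle v_+(z'),v_-(z')\rangle\Big\}.
\]
At $x=v_+(z)$, the expression in braces equals $\frac12\langle v_+(z),v_-(z)\rangle-\frac12\Delta(z,z')$, so the supremum is attained at $z'=z$. Thus $\psi$ is proper and $v_-(z)\in\partial\psi(v_+(z))$. Since $v_+(z)+v_-(z)=(z,0)$, this means that $\operatorname{prox}_\psi(z,0)=v_+(z)$.

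We use two standard facts about proper, lower semicontinuous convex functions \cite[Chapters 4 and 12]{BC}. The envelope $\psi_1(x)=\min_{x'}\{\psi(x')+\frac12|x-x'|^2\}$ has gradient $x-\operatorname{prox}_\psi(x)$, and the map $2\operatorname{prox}_\psi-\operatorname{id}$ is $1$-Lipschitz. Set $H(x)=\frac b2|x|^2-2b\psi_1(x)$. Then $\nabla H=b(2\operatorname{prox}_\psi-\operatorname{id})$ is $b$-Lipschitz and satisfies \eqref{eq:jet}. The construction is invariant under orthogonal maps of $z$, so the claim holds.

By this invariance, for $z\ne0$ we can write
\[
\nabla_zH(z,y)=az+P(|z|,y)\frac{z}{|z|},
\]
where $P$ is a continuous scalar function. By \eqref{eq:jet}, $|P(r,y)|\le b|y|$.

\medskip
\textbf{Step 2: smoothing.}
Fix $\xi\in(0,1/2)$ and put
\[
\bar H(z,y)=\frac1\xi\int_{1-\xi}^1H(tz,y)\,dt,\qquad
\bar a=\frac a\xi\int_{1-\xi}^1t^2\,dt\in\big(a(1-\xi),a\big).
\]
The linear maps $(z,y)\mapsto(tz,y)$ have norm at most $1$, so $\nabla\bar H$ is $b$-Lipschitz. By \eqref{eq:jet} and $a^2+s^2=b^2$,
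\begin{equation}\label{eq:jet2}
\big|\nabla\bar H(z,0)-(az,\beta(|z|))\big|\le\xi b|z| .
\end{equation}

Let $T(z,y)=\nabla_z\bar H(z,y)-\bar az$. This map is $b$-Lipschitz in $y$ and $2b$-Lipschitz in $z$. For $z\neq0$ it equals $\bar P(|z|,y)z/|z|$, where
\[
\bar P(r,y)=\frac1\xi\int_{1-\xi}^1tP(tr,y)\,dt=\frac1{\xi r^2}\int_{(1-\xi)r}^ruP(u,y)\,du .
\]
The first formula gives $|\bar P|\le b|y|$. Differentiating the second gives
\[
|\partial_r\bar P|\le\frac{2b|y|}{r}+\frac{2b|y|}{\xi r}\le\frac{3b|y|}{\xi r}.
\]
The Jacobian $D_zT$ is symmetric, with eigenvalues $\partial_r\bar P$ and $\bar P/|z|$. Hence
\begin{equation}\label{eq:DT}
\|D_zT(z,y)\|_{\rm op}\le\frac{3b}{\xi}\min\Big\{1,\frac{|y|}{|z|}\Big\}\le\frac{5b}{\xi}\,\frac{|y|}{|(z,y)|}.
\end{equation}

\medskip
\textbf{Step 3: the finite sum.}
For $x\in\R^d$ let $y_i=\langle x,e_i\rangle$ and $z_i=x-y_ie_i$, and identify $e_i^\perp$ with $\R^{d-1}$. Define $2d$ functions by
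\[
\eta f_{i,\pm}(x)=\bar H(z_i,\pm y_i).
\]
Each $\nabla f_{i,\pm}$ is $\Lambda$-Lipschitz, and $\nabla f_{i,\pm}(0)=\pm D_0e_i$ by \eqref{eq:jet2}. So $\nabla f(0)=0$, the noise level at $0$ is $D_0$, $\kappa=1$ and $\nu_0=d$.

To bound the Lipschitz constant of $\nabla f$, write
\[
\eta\nabla f_{i,\pm}(x)=\bar az_i+T(z_i,\pm y_i)\pm\partial_y\bar H(z_i,\pm y_i)\,e_i .
\]
At almost every $x$, all $z_i$ are nonzero and all these Lipschitz terms are differentiable. Differentiate at such a point along a unit vector $h$, and average over $(i,\pm)$.
\begin{itemize}
\item The first term gives $\bar a(1-1/d)h$.
\item By \eqref{eq:DT} and Cauchy--Schwarz, the second gives a vector of norm at most
\[
\frac1d\sum_{i=1}^d\Big(b|\langle h,e_i\rangle|+\frac{5b|y_i|}{\xi|x|}\Big)\le\frac b{\sqrt d}+\frac{5b}{\xi\sqrt d}.
\]
\item The third gives $\frac1d\sum_ic_ie_i$ with $|c_i|\le b$, which has norm at most $b/\sqrt d$.
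\end{itemize}
So the Lipschitz map $\eta\nabla f-\bar a\operatorname{id}$ has a Jacobian of norm at most $7b/(\xi\sqrt d)$ almost everywhere, and this number bounds its Lipschitz constant. For large $d$ it is less than $\min\{\bar a,a-\bar a\}$. Then $f$ is strongly convex and $\nabla f$ is Lipschitz with constant $a/\eta\le L$. Assumption~\ref{ass} holds.

\medskip
\textbf{Step 4: the iterates approach a sphere.}
Let $\Phi(r)=\sqrt{(1-a)^2r^2+\beta(r)^2}$, a $(1+b)$-Lipschitz function. Consider a step $x'=x-\eta\nabla f_{i,\pm}(x)$. Comparing it with the same step taken from $z_i$, and using \eqref{eq:jet2}, we see that $x'$ is within $(1+b)|y_i|+\xi b|x|$ of the vector $(1-a)z_i\mp\beta(|z_i|)e_i$. That vector has norm $\Phi(|z_i|)$, so
\[
\big||x'|-\Phi(|x|)\big|\le2(1+b)|y_i|+\xi b|x| .
\]
The root mean square of the right side over $i$ is at most $\omega|x|$, where $\omega=2(1+b)/\sqrt d+\xi b$.

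The function $\Phi_0(r)=\sqrt{(1-a)^2r^2+w^2\rho^2}$ is increasing and $(1-a)$-Lipschitz, and it fixes $\rho$. Also $\Phi_0(r)\le\Phi(r)\le\Phi_0(r)+s(\rho-r)_+$. Therefore
\[
(\rho-\Phi(r))_+\le(1-a)(\rho-r)_+,\qquad
(\Phi(r)-\rho)_+\le(1-a)(r-\rho)_++s(\rho-r)_+ .
\]
Put $B=1+2s/a$ and $V(r)=(r-\rho)_++B(\rho-r)_+$. The two inequalities give $V(\Phi(r))\le(1-a/2)V(r)$. Moreover $V$ is $B$-Lipschitz and $V(r)\ge|r-\rho|$. By Minkowski's inequality, $V_k=(\E V(|x_k|)^2)^{1/2}$ satisfies
\[
V_{k+1}\le(1-a/2)V_k+B\omega(\rho+V_k).
\]
If $B\omega\le a/4$, then $\limsup_kV_k\le4B\omega\rho/a$. The numbers $a,B,\rho$ do not depend on $\xi$ or $d$. Taking $\xi$ small and then $d$ large makes the bound at most $\sqrt\varepsilon$.

Finally, $|\sqrt{\cR_k}-\rho|\le V_k$. Together with Theorem~\ref{thm:floor}, this identifies the two infima.
\end{pf}

\section{Proof of Theorem \ref{thm:laplace}}

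\begin{pf}
Divide $x_k$ and $\sigma_k$ by $\delta$, so that we may take $\delta=1$. Put $\alpha=1-2A$ and $\mu=b/\sqrt A$. Then
\[
\sigma_k^2=\sum_{n<k}\alpha^n\le k,\qquad \varepsilon_k=\frac{\kappa}{\sigma_k}+\mu .
\]
If $\mu>1/4$, the theorem is trivial for $C\ge4$. So assume $\mu\le1/4$. Since $A\le b$, we have $A\le\mu^2\le1/16$ and $\alpha\ge7/8$. Define
\[
Q_k(\tau)=\sup_{x_0}\E\,U_\tau(x_k),\qquad \Gamma_k(\tau)=\big(1+\tau\sigma_k^2/\nu\big)^{-\nu/2}.
\]
We must show that $Q_k(\tau)\le\Gamma_k(\tau)+C\varepsilon_k$ for all $\tau>0$. As $\nu\ge1$, Bernoulli's inequality gives
\begin{equation}\label{eq:Gamma}
\Gamma_k(\tau)\le\frac{1}{\sqrt\tau\,\sigma_k}.
\end{equation}

\medskip
\textbf{Step 1: a deterministic recursion.}
Let $\tau_*=(12C_1\kappa)^{-2}\le1/144$ and $0<\tau\le\tau_*$. Define
\[
\tau_0=\tau,\qquad \tau_{n+1}=\tau_n(\alpha-\tau_n/\nu),\qquad p_n=\exp\Big(-\frac12\sum_{i<n}\tau_i\Big).
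\]
Then $0<\tau_{n+1}\le\alpha\tau_n$. We claim that, for all $m,n\ge0$ and $k\ge1$,
\begin{equation}\label{eq:four}
\sum_{i\ge m}p_i\tau_i\le4p_m,\qquad
p_n\sqrt{\tau_n}\le\frac1{\sqrt{n+1}},\qquad
\sum_{i\ge0}p_i\sqrt{\tau_i}\le\frac3{\sqrt A},\qquad
p_k\le\Gamma_k(\tau)+\frac1{\sigma_k}.
\end{equation}
The first follows from $p_i-p_{i+1}\ge p_i\tau_i/4$. The second follows from
\[
p_n^2\tau_n\le\tau_ne^{-n\tau_n}\le\frac{\tau_n}{1+n\tau_n}\le\frac1{n+1}.
\]
For the third, the terms with $i<\lfloor1/A\rfloor$ sum to at most $2/\sqrt A$ by the second. The next term is at most $\sqrt A$, and the ratio of successive terms is at most $\sqrt\alpha\le1-A$. The remaining terms therefore sum to at most $1/\sqrt A$.

For the fourth, put $t_n=\tau_n/\nu$, so that $t_{n+1}=t_n(\alpha-t_n)$. Then
\[
\frac{\alpha^{n+1}}{t_{n+1}}=\frac{\alpha^n}{t_n}\Big(1+\frac{t_n}{\alpha-t_n}\Big)\ge\frac{\alpha^n}{t_n}+\alpha^n .
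\]
Summing the inequalities and multiplying the equalities over $n<k$ gives
\[
\log(1+t_0\sigma_k^2)\le\log\frac{\alpha^kt_0}{t_k}\le\sum_{n<k}\frac{t_n}{\alpha-t_n}
=\sum_{n<k}\Big(t_n+\frac{t_n-t_{n+1}}{\alpha-t_n}\Big)\le\sum_{n<k}t_n+2t_0 .
\]
Multiply by $\nu/2$ and exponentiate to obtain $p_k\le e^\tau\Gamma_k(\tau)$. By \eqref{eq:Gamma}, $(e^\tau-1)\Gamma_k(\tau)\le2\sqrt\tau/\sigma_k\le1/\sigma_k$. This proves \eqref{eq:four}.

\medskip
\textbf{Step 2: induction up to a finite horizon.}
Let $N=\lfloor1/(\mu A)\rfloor$ and $M=50C_1$. We prove by strong induction on $k=1,\dots,N$ that
\begin{equation}\label{eq:ind}
Q_k(\tau)\le\Gamma_k(\tau)+M\varepsilon_k\qquad\text{for all }\tau>0 .
\end{equation}
First let $\tau\le\tau_*$. For $n=0,\dots,k-1$, apply \eqref{eq:rec2} with parameter $\tau_n$ to the step from $x_{k-1-n}$ to $x_{k-n}$. Multiply by $p_n$, take expectations and sum. Since $U_{\tau_k}\le1$,
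\[
\E\,U_\tau(x_k)\le p_k+C_1\sum_{n<k}p_n\big(b^2+b\sqrt{\tau_n}+\kappa\tau_n^{3/2}W_n\big),\qquad
W_n=\E\big(1+\tau_n|x_{k-1-n}|^2\big)^{-3/2}.
\]
We have $kb^2\le Nb^2\le\mu$. So \eqref{eq:four} gives
\begin{equation}\label{eq:tele}
\E\,U_\tau(x_k)\le\Gamma_k(\tau)+\frac1{\sigma_k}+4C_1\mu+C_1\kappa\sum_{n<k}p_n\tau_n^{3/2}W_n .
\end{equation}

Split the last sum at $m=\lfloor k/2\rfloor$. For $n\ge m$, use $W_n\le1$ and \eqref{eq:four}:
\[
\sum_{m\le n<k}p_n\tau_n^{3/2}W_n\le4p_m\sqrt{\tau_m}\le\frac4{\sqrt{m+1}}\le\frac6{\sigma_k}.
\]
For $n<m$, put $l=k-1-n$. There are no such $n$ when $k=1$, so the base case needs no hypothesis. We have $k/2\le l<k$, hence $\sigma_l^2\ge\sigma_k^2/2$ and $\varepsilon_l\le\sqrt2\,\varepsilon_k$. Let $S$ be a $\chi^2_3$ variable. It satisfies $\E e^{-Su/2}=(1+u)^{-3/2}$ and $\E S^{-1/2}=\sqrt{2/\pi}<1$. The induction hypothesis and \eqref{eq:Gamma} therefore give
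\[
W_n\le\E\,Q_l(S\tau_n)\le\frac{\sqrt2}{\sqrt{\tau_n}\,\sigma_k}+\sqrt2\,M\varepsilon_k .
\]
Using $\sum_np_n\tau_n\le4$ and $\tau_n\le\tau_*$, we get
\[
\sum_{n<m}p_n\tau_n^{3/2}W_n\le\frac6{\sigma_k}+6\sqrt{\tau_*}\,M\varepsilon_k .
\]
Insert both estimates in \eqref{eq:tele} and take the supremum over $x_0$. Since $6C_1\kappa\sqrt{\tau_*}=1/2$,
\[
Q_k(\tau)\le\Gamma_k(\tau)+(13C_1+M/2)\,\varepsilon_k\qquad(\tau\le\tau_*).
\]
For $\tau>\tau_*$, use $Q_k(\tau)\le Q_k(\tau_*)$ together with $\Gamma_k(\tau_*)\le12C_1\kappa/\sigma_k\le12C_1\varepsilon_k$. This gives $Q_k(\tau)\le(25C_1+M/2)\varepsilon_k=M\varepsilon_k$. So \eqref{eq:ind} holds in both cases.

\medskip
\textbf{Step 3: later iterations.}
Let $k>N$. Conditioning on $x_{k-N}$ shows that $Q_k\le Q_N$. Since $N\ge1/(2\mu A)$, we have $\alpha^N\le e^{-1/\mu}\le\mu$. Thus $\sigma_N^2\ge(1-\mu)\sigma_k^2$ and $\varepsilon_N\le2\varepsilon_k$. By Bernoulli's inequality, the function $g(u)=(1+u/\nu)^{-\nu/2}$ satisfies
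\[
|ug'(u)|=\frac u2\Big(1+\frac u\nu\Big)^{-\nu/2-1}\le1 .
\]
Hence $\Gamma_N(\tau)-\Gamma_k(\tau)\le\log(\sigma_k^2/\sigma_N^2)\le2\mu$. We conclude that $Q_k(\tau)\le\Gamma_k(\tau)+(2M+2)\varepsilon_k$, and the theorem holds with $C=100C_1+2$.
\end{pf}

\section{Proof of Theorem \ref{thm:prob}}

\begin{pf}
By Markov's inequality and \eqref{eq:laplace},
\[
\Prob(|x_k|\le t\sigma_k)\le e^{\tau t^2/2}\big((1+\tau/\nu)^{-\nu/2}+C\varepsilon_k\big).
\]
The choice $\tau=\nu(t^{-2}-1)$ gives \eqref{eq:ball}.

Next, let $I_k$ be the indicator of $\{|x_k|\le t\sigma\}$. Fix $n$ so large that $t\sigma/\sigma_n<1$. As \eqref{eq:ball} holds for every initial point, the Markov property gives
\[
\E[I_{k+n}\mid x_0,\dots,x_k]\le\Psi(t\sigma/\sigma_n)^\nu+Ce^{\nu/2}\varepsilon_n .
\]
Along each residue class of $k$ modulo $n$, the variables $I_{k+n}-\E[I_{k+n}\mid x_0,\dots,x_k]$ are bounded martingale differences, so their averages tend to zero almost surely. Thus $\limsup_K\frac1K\sum_{k<K}I_k$ is almost surely at most the right side above. Letting $n\to\infty$ proves the second statement.

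Finally, for $0<p<2$ there is $c_p>0$ such that
\[
u^{p/2}=c_p\int_0^\infty\big(1-e^{-\tau u/2}\big)\tau^{-1-p/2}\,d\tau\qquad(u\ge0).
\]
Take $u=|x_k|^2/\sigma_k^2$ and take expectations. Apply Fatou's lemma as $k\to\infty$ and again as $\eta\to0$. Since $\sigma_k\to\sigma$ in the first limit and $\varepsilon_\infty\to0$ in the second, \eqref{eq:laplace} yields
\[
\liminf_{\eta\to0}\ \liminf_{k\to\infty}\frac{\E|x_k|^p}{\sigma^p}
\ge c_p\int_0^\infty\big(1-(1+\tau/\nu)^{-\nu/2}\big)\tau^{-1-p/2}\,d\tau=\E\big(\chi^2_\nu/\nu\big)^{p/2}.
\]
\end{pf}

\end{document}
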